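# How Many Rules does Hierarchical Kernel Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Hierarchical Kernel Learning (HKL) builds rule ensembles by regularizing with a $(1,\rho)$ mixed norm on the lattice of conjunctions. It is meant to produce few rules, and its running time is bounded in terms of the number of rules it activates. We determine how large this number must be in the worst case, even when approximate solutions are allowed. Let there be $p$ basic propositions, $m$ examples, and weight $a^{|v|}$ on node $v$. For $\rho=1$, it is classical that $m$ rules suffice. We show that this fails for every $\rho>1$. If $a>1$ and rules have length at most $L$, then $\Theta(p^{L-1})$ rules are necessary and sufficient for a close approximation, apart from an additive $m$. With no limit on length, a constant-factor approximation needs $p^{\Theta(\log m)}$ rules. For the unweighted regularizer, the exponent rises to $\Theta(p^{1-1/\rho}(\log m)^{1/\rho})$. The lower bounds are unconditional and hold on separable data. The main construction embeds an expander graph in the conjunction lattice, so that the regularizer charges extra for every small ensemble.

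## 1. Introduction

A rule ensemble predicts with a weighted sum of conjunctions of simple propositions. Such a model can be read by a person as long as the list of conjunctions is short. Rule learners therefore commonly penalize the 1-norm of the weights (Friedman & Popescu, 2008).

Jawanpuria et al. (2011; 2015) proposed to optimize over all conjunctions using the HKL framework of Bach (2008; 2009), whose regularizer adds up the 2-norms of the weights below each node of the lattice. To obtain smaller ensembles they replaced the 2-norm by a $\rho$-norm with $\rho\in(1,2]$, and they observed that rule sets shrink as $\rho$ decreases. Their active set algorithm takes time polynomial in the size of the final active set. Readability and efficiency thus depend on the same question: *how many rules does a good solution of this formulation need?*

Earlier work on hierarchical norms describes the supports of exact minimizers and the conditions under which they recover a true support (Zhao et al., 2009; Bach, 2009; Jenatton et al., 2011; Yan & Bien, 2017). Exact minimizers can be large for a shallow reason: strict convexity divides weight equally among duplicate propositions. The meaningful question concerns approximate minimizers, and for the 1-norm it is well understood. Some minimizer has at most $m$ terms (see Tibshirani, 2013). Maurey's sampling argument (Pisier, 1981) gives approximations whose size is independent of the dimension, and matching lower bounds are known (Shalev-Shwartz et al., 2010; Jaggi, 2011; Mirrokni et al., 2017). We know of no corresponding result for HKL. We show that it behaves very differently: in the worst case, one can do little better than to list all sufficiently short conjunctions.

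Section 2 states the problem. Section 3 proves the upper bounds, including a compression theorem that saves one factor of $p$ over enumeration. Section 4 contains the main result, that no further factor can be saved and that even crude approximations need superpolynomially many rules. Section 5 treats the unweighted regularizer, and Section 6 concludes. Table 1 summarizes the results.

*Table 1.* Worst-case number of rules in an approximate solution. Parameter ranges are given in the statements cited.

| Regularizer | Rule length | Number of rules | Source |
|---|---|---|---|
| $\rho=1$ | any | at most $m$ | classical |
| $\rho>1,\ a>1$ | at most $L$ | $\Theta(p^{L-1})$ | Corollary 9(i) |
| $\rho>1,\ a>1$ | any | $p^{\Theta(\log m)}$ | Corollary 9(ii) |
| $\rho>1,\ a=1$ | any | $p^{\Theta(p^{1-1/\rho}(\log m)^{1/\rho})}$ | Theorem 11 |

## 2. The Size of a Rule Ensemble

Let $(\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m)$ be training data with $y_i\in\{-1,1\}$. Let $\mathcal V$ be the lattice of all subsets of $p$ basic propositions. For $w\in\mathcal V$, let $\phi_w(\mathbf x)\in\{0,1\}$ be the value of the conjunction $w$, and let $D(v)=\{w:w\supseteq v\}$. An *ensemble* is a vector $f\in\mathbb R^{\mathcal V}$. Its *rules* are the $w$ with $f_w\ne0$, its *size* is their number, and the *length* of $w$ is $|w|$. The generalized HKL formulation minimizes

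$$P(f)=\tfrac12\Omega(f)^2+C\min_b\sum_{i=1}^m\big(1-y_i(\langle f,\phi(\mathbf x_i)\rangle-b)\big)_+,\qquad \Omega(f)=\sum_{v\in\mathcal V}a^{|v|}\|f_{D(v)}\|_\rho .$$

Here $a\ge1$. These node weights have the product form on which the active set algorithm relies, and $a=1$ gives the unweighted regularizer. Our upper bounds hold for arbitrary propositions. Our lower bounds use numerical features with both $x_j\le c$ and $x_j\ge c$ available at each critical point $c$, as in Jawanpuria et al. (2011).

Let $P^*$ be the minimum of $P$, and let $P_L^*\ge P^*$ be its minimum over ensembles whose rules have length at most $L$. Fix any constant $\alpha>1$ and take $C=1$. Define $N(p,m)$ as the least $N$ such that every problem with at most $p$ propositions and at most $m$ examples has an ensemble of size at most $N$ with $P(f)\le\alpha P^*$. We study it in the range

$$p\to\infty,\qquad p^2\le m\le\exp(p^{o(1)}).\tag{1}$$

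For $\rho=1$ we have $\Omega(f)=\sum_w(1+a)^{|w|}|f_w|$. Minimizing this subject to $m$ prescribed predictions is a linear program, so $N(p,m)\le m$. From now on $\rho\in(1,2]$, and $q=\rho/(\rho-1)\ge2$ is the conjugate exponent. Implicit constants may depend on $a$, $\rho$ and $\alpha$. Logarithms without a base are natural.

We use three elementary facts. First, $\Omega$ is nondecreasing in each $|f_w|$. Second, since $w\in D(w)$,

$$\Omega(f)\ge\sum_w a^{|w|}|f_w|.\tag{2}$$

Third, if $f$ and $f'$ are ensembles on disjoint sets of propositions, then $f\otimes f'$ predicts the product of their predictions, and

$$\Omega(f\otimes f')=\Omega(f)\,\Omega(f').\tag{3}$$

## 3. Compressing a Solution

For fixed $L$ there are $\Theta(p^L)$ conjunctions of length at most $L$. We first show that the last level can always be thinned without changing any training prediction. The proof passes to a vertex of a polytope, in the manner of Beck & Fiala (1981).

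**Theorem 1.** *Let $L\ge1$, $0<\epsilon\le1$ and $\kappa=(2L/\epsilon)^q$. Suppose the rules of $f$ have length at most $L$. Then there is an ensemble $f'$, using only rules of $f$ and making the same training predictions, with $\Omega(f')\le(1+\epsilon)\Omega(f)$ and size at most*

$$m+3\sum_{j=1}^L\kappa^j\binom p{L-j}.$$

*Proof.* For $|v|<L$, let $S_v$ be the sum of $|f_w|$ over all $w\supseteq v$ of length $L$. For a rule $w$ of length $L$, put

$$u_w=\min_{v\subsetneq w}S_v\,\kappa^{-(L-|v|)},$$

and call $w$ *light* if $|f_w|\le u_w$. Write $f=f^0+f^1$, where $f^1$ consists of the light rules.

Consider the vectors $h$ supported on the light rules such that:

- $0\le h_w\operatorname{sign}(f_w)\le u_w$ for each light $w$;
- $h$ and $f^1$ make the same $m$ predictions;
- $\|h_{D(v)}\|_1=\|f^1_{D(v)}\|_1$ whenever $|v|<L$.

The signs are fixed, so these vectors form a polytope, which contains $f^1$. Let $h$ be a vertex and put $f'=f^0+h$.

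Let $Q$ be the number of nodes with $|v|<L$. At most $m+Q$ coordinates of $h$ lie strictly between their bounds, and $f'$ has at most $Q$ rules shorter than $L$. Every other rule of $f'$ satisfies $|f'_w|\ge u_w$. Charge it to a node $v$ attaining the minimum in $u_w$. The length-$L$ weights below $v$ still have absolute sum $S_v$, so $v$ is charged at most $\kappa^{L-|v|}$ times. This proves the size bound.

Light rules have no other rules below them, so $\Omega(f^0)\le\Omega(f)-a^L\|f^1\|_1$. The nodes of length $L$ contribute $a^L\|h\|_1=a^L\|f^1\|_1$ to $\Omega(h)$. For $|v|<L$,

$$\|h_{D(v)}\|_\rho\le\|h_{D(v)}\|_\infty^{1/q}\|h_{D(v)}\|_1^{1/\rho}\le S_v\,\kappa^{-(L-|v|)/q}.$$

Summing over $v$ and using the triangle inequality and (2), we get

$$\Omega(f')-\Omega(f)\le S_\emptyset\big((a+\kappa^{-1/q})^L-a^L\big)\le a^LS_\emptyset(e^{\epsilon/2}-1)\le\epsilon\,\Omega(f).\qquad\square$$

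When length is unrestricted, the regularizer itself supplies a cutoff.

**Lemma 2.** *In the range (1), $\log_pN(p,m)$ is at most $\frac12\log_am+O(1)$ if $a>1$, and is $O(p^{1/q}(\log m)^{1/\rho})$ if $a=1$.*

*Proof.* Let $f$ be optimal. Since $P(f)\le P(0)\le m$, we have $\Omega(f)\le\sqrt{2m}$. Put $\eta=1-\alpha^{-1/2}$ and suppose that

$$\sum_{|w|\ge L}|f_w|\le\eta.\tag{4}$$

Delete these rules, and divide the remaining weights and $b$ by $1-\eta$. Each hinge loss, and also $\Omega$, grows by a factor of at most $1/(1-\eta)$. The result has objective at most $\alpha P^*$ and size at most $p^L$. For $a>1$, (2) gives (4) as soon as $a^L\ge\sqrt{2m}/\eta$.

For $a=1$, take $s\in[0,1]$ and $u=(1-s^q)^{1/q}$. For each $v$, the vector $(s^{|w|-|v|}u^{p-|w|})_{w\supseteq v}$ has $q$-norm at most one. Apply Hölder's inequality at each $v$ and sum:

$$\Omega(f)\ge u^p\sum_w(1+s)^{|w|}|f_w|.$$

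For $L\le p$, choose $s=\frac12(L/p)^{\rho-1}$. Then $\log(1+s)\ge\frac45s$ and $\log(1-s^q)\ge-\frac43s^q$, so

$$\log\big(u^p(1+s)^L\big)\ge\Big(\frac25-\frac16\Big)\frac{L^\rho}{p^{\rho-1}}\ge\frac{L^\rho}{5p^{\rho-1}}.$$

Thus (4) holds for $L=\lceil p^{1/q}(5\log(\sqrt{2m}/\eta))^{1/\rho}\rceil$, which is eventually at most $p$. $\square$

## 4. Lower Bounds using Expanders

The following theorem is our main result. Part (a) matches Theorem 1. Part (b) gives up a small fraction of the exponent in exchange for an approximation factor exponential in the rule length.

**Theorem 3.** *Fix $a>1$ and $\rho\in(1,2]$. There is a constant $K$ with the following property. Let $\ell\ge2$ and $J\ge1$ be integers, and put $L=\ell J$ and $\Lambda=\ell^{KJ}(2a)^{2L}$. For all $p\ge L^K$ and all even $m\ge\Lambda\log p$, there is a training set with $m$ examples and at most $p$ propositions, separable by rules of length $L$, such that for every $C\ge\Lambda/m$:*

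*(a) if $J=1$, every ensemble of size at most $(p/8L)^{L-1}$ has $P(f)\ge(1+L^{-K})P_L^*$;*

*(b) every ensemble of size at most $(p/8L)^{L-2J}$ has $P(f)\ge\exp(J\ell^{-K})P_L^*$.*

The ensembles in (a) and (b) may use rules of any length.

The idea is that a $\rho$-norm is smallest when weight is divided equally among the children of a node. On a tree this preference can be satisfied locally. In the lattice, a rule has several parents, so the preference passes from one group of siblings to the next. We arrange that these overlapping groups form an expander. The weight then cannot stay within any small set (see Hoory et al., 2006, for this standard use of expansion).

### From distributions to training sets

We begin with a reduction that is also valid for $a=1$. For a random example $(\mathbf x,y)$, call $g=\mathbb E[y\phi(\mathbf x)]$ its *correlation vector*.

**Lemma 4.** *Let $y$ be uniform on $\{-1,1\}$, let $\gamma>0$ and $0<\tau<1$, and let $f^\circ\ne0$ satisfy*

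$$y\langle f^\circ,\phi(\mathbf x)\rangle\ge\gamma\,\Omega(f^\circ)\tag{5}$$

*with probability at least $1-\tau/2$. Let $m$ be even, with $m\ge\log(4p)/(\tau^2\log a)$ if $a>1$ and $m\ge2(p+1)/\tau^2$ if $a=1$. Then there is a training set of size $m$ on which, for all $C\ge1/(m\tau^2)$:*

*(i) a multiple of $f^\circ$ has zero loss and objective $1/(2\gamma^2)$;*

*(ii) if $\gamma'\ge0$ and $\langle f,g\rangle\le\gamma'\Omega(f)$, then $P(f)\ge1/(2(\gamma'+\tau)^2)$.*

*Proof.* Draw $m/2$ independent examples from each class, conditioned on (5). Then (i) holds for $f^\circ/(\gamma\Omega(f^\circ))$.

Let $\hat g=\frac1m\sum_iy_i\phi(\mathbf x_i)$. The conditioning gives $|\mathbb E\hat g_w-g_w|\le\tau/2$. By Hoeffding's inequality, $|\hat g_w-\mathbb E\hat g_w|>\tau a^{|w|}/2$ has probability at most $2\exp(-m\tau^2a^{2|w|}/2)$. These probabilities sum to less than one over all $w\neq\emptyset$; for $a>1$, use $a^{2j}\ge2j\log a$. Also $\hat g_\emptyset=g_\emptyset=0$. Hence some sample has $|\hat g_w-g_w|\le\tau a^{|w|}$ for all $w$.

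Put $\bar\gamma=\gamma'+\tau$. For $f$ as in (ii), (2) gives $\langle f,\hat g\rangle\le\bar\gamma\Omega(f)$. The classes are balanced, so the total hinge loss is at least $m(1-\langle f,\hat g\rangle)_+$ for every $b$. Since $Cm\ge\bar\gamma^{-2}$,

$$P(f)\ge\tfrac12\Omega(f)^2+\bar\gamma^{-2}\big(1-\bar\gamma\Omega(f)\big)\ge1/(2\bar\gamma^2).\qquad\square$$

### The construction

Put $k=\ell-1$. Fix an integer $\Delta\ge16$ with $3\Delta^{-1/q}\le\min(1,a-1)$.

Marcus et al. (2015) prove, by repeatedly taking 2-lifts of the complete bipartite graph, that for each $n=2^j\Delta$ there is a simple $\Delta$-regular bipartite graph $G$ with $n$ vertices per side whose biadjacency matrix has second singular value at most $2\sqrt{\Delta-1}$. Let $A$ be this matrix divided by $\Delta$, so its second singular value is at most $1/2$. Split $G$ into perfect matchings $\sigma_1,\dots,\sigma_\Delta$, viewed as permutations of $[n]$.

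There are $k$ *blocks* of features. Block $t$ consists of $X_{t,i},Z_{t,i}\in\{-1,1\}$ for $i\in[n]$. Each feature has the single critical point $0$ and so gives two propositions, its *literals*.

To draw an example, choose $T\in[k]$, $c\in[\Delta]$ and signs $\varepsilon_1,\dots,\varepsilon_k$, all uniformly and independently. The label is $y=\prod_t\varepsilon_t$. The features are as follows.

- In block $T$, the $X_{T,i}$ are independent uniform signs, and $Z_{T,\sigma_c(i)}=\varepsilon_TX_{T,i}$.
- In each block $t\ne T$, all $X_{t,i}$ equal $\varepsilon_t$, and the $Z_{t,i}$ are independent uniform signs.

A *link* is a pair consisting of a literal of $X_{t,i}$ and a literal of $Z_{t,j}$, where $ij$ is an edge of $G$. Let $E$ be the set of conjunctions made of a link in one block and a single $X$-literal in every other block. Its members have length $k+1$, and $|E|=k\Delta2^{k+1}n^k$. Put $g_0=1/(k\Delta2^{k+1})=n^k/|E|$.

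**Lemma 5.** *We have $|g_w|\le g_0$ for all $w$, and $g_w=0$ unless $w$ contains a member of $E$.*

*Proof.* We may assume that $w$ has no two literals of the same feature. Let $w_t$ be its part in block $t$. Then

$$g_w=\frac1k\sum_{t}h(w_t)\prod_{t'\ne t}\beta(w_{t'}),$$

where $h(w_t)$ and $\beta(w_t)$ are the expectations of $\varepsilon_t\phi_{w_t}$ given $T=t$ and given $T\ne t$, respectively.

If $u$ has no $X$-literal, then $\beta(u)=0$. Otherwise $|\beta(u)|\le1/2$, and $|\beta(u)|\le1/4$ if $u$ contains a link.

To bound $h(u)$, let $u$ have $r$ literals on one side of $G$ and $r'\ge r$ on the other. Let $e_c$ be its number of links along $\sigma_c$. Given $c$ and the sign of the block, $u$ holds with probability $0$ or $2^{e_c-r-r'}$. If $e_c=0$, this probability does not depend on the sign. So $h(u)=0$ when $u$ contains no link.

Otherwise, use $e_c\le r$, $\sum_ce_c\le rr'$, and the fact that $2^j/j$ is nondecreasing on the positive integers:

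$$|h(u)|\le\frac1{2\Delta}\sum_{c:\,e_c\ge1}2^{e_c-r-r'}\le\frac{r'2^{-r'}}{2\Delta}\le\frac1{4\Delta}.$$

The second claim follows. If exactly $j\ge1$ blocks of $w$ contain links, then $|g_w|\le j2^{1-j}g_0\le g_0$. $\square$

### Small sets of rules cost more

Define

$$\xi=\frac{(2k\Delta)^{-1/q}+(2\Delta)^{-1/q}}a,\qquad\zeta=\frac{(2k\Delta)^{-1/q}}{6aqk},\qquad\nu=1+\xi-\frac\zeta{32k},$$

and put $\theta=\zeta/\nu$ and $\gamma_0=g_0/(\nu a^{k+1})$. Our choice of $\Delta$ ensures

$$1\le\nu\le2,\qquad\nu+\zeta\le a,\qquad\ell^{-O(1)}\le\theta\le1.$$

The next lemma is the key step. It says that the bound on correlation per unit of $\Omega$ survives even if any $n^k$ rules receive a bonus.

**Lemma 6.** *For every ensemble $f$ and every $H\subseteq\mathcal V$ with $|H|\le n^k$,*

$$\sum_w|f_wg_w|\,(1+\theta\mathbf 1_H(w))\le\gamma_0\,\Omega(f).$$

*Proof.* For $w\in E$, deleting the $Z$-literal gives its *first parent*, and deleting the $X$-literal of its link gives its *second parent*. Each first parent has $2k\Delta$ descendants in $E$, and each second parent has $2\Delta$. This gives two partitions of $E$. Let $\Pi_1,\Pi_2$ be the orthogonal projections on $\mathbb R^E$ that average over their classes.

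*Expansion.* The range of $\Pi_1$ consists of the functions of one $X$-literal per block. On this range, $\Pi_1\Pi_2\Pi_1$ is the following random walk: choose a block, move its index by $AA^\top$, and resample the sign of its literal. The one-block walk has eigenvalue $1$ on constants and all other eigenvalues in $[0,1/4]$. The eigenvalues of the full walk are averages of $k$ of these. On the orthogonal complement of the constants, therefore,

$$\|\Pi_2\Pi_1\|\le\sqrt{1-3/(4k)}\le1-3/(8k).$$

Any two orthogonal projections satisfy $\|\Pi_1+\Pi_2\|\le1+\|\Pi_2\Pi_1\|$. Writing $\psi^\perp$ for $\psi$ minus its mean, we conclude that

$$\|\psi-\Pi_1\psi\|_2^2+\|\psi-\Pi_2\psi\|_2^2\ge\frac3{8k}\|\psi^\perp\|_2^2\qquad(\psi\in\mathbb R^E).\tag{6}$$

*One group.* Let $z\in\mathbb R^d$ be nonnegative, and let $V$ be the squared distance from $(\sqrt{z_i})_i$ to the constant vectors. We claim that

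$$\|z\|_\rho\ge d^{-1/q}(\|z\|_1+V/q).\tag{7}$$

By homogeneity, assume $\|z\|_1=1$. Jensen's inequality with weights $z_i$ gives $\sum z_i^\rho\ge(\sum\sqrt{z_i})^{-2(\rho-1)}$. Since $(\sum\sqrt{z_i})^2=d(1-V)$, we get $\|z\|_\rho\ge d^{-1/q}(1-V)^{-1/q}$, which implies (7).

*All groups.* Put $\psi_w=\sqrt{|f_w|}$ for $w\in E$. Let $M$, $M_H$ and $M'$ be the sums of $|f_w|$ over $E$, over $H\cap E$, and over $\{w\notin E:g_w\ne0\}$. Splitting $\psi$ into its mean and $\psi^\perp$ gives

$$M_H\le\frac{2n^k}{|E|}M+2\|\psi^\perp\|_2^2\le\frac M{32k}+2\|\psi^\perp\|_2^2.$$

By Lemma 5, the nodes counted in $M$ and $M'$ contribute at least $a^{k+1}M+a^{k+2}M'$ to $\Omega(f)$. The parents have length $k$, so they are different nodes. By (7) and (6), they contribute at least $a^{k+1}(\xi M+2\zeta\|\psi^\perp\|_2^2)$. Hence

$$\Omega(f)\ge a^{k+1}(\nu M+\zeta M_H+aM')\ge\nu a^{k+1}\big(M+\theta M_H+(1+\theta)M'\big).$$

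Since $|g_w|\le g_0$, the lemma follows. $\square$

In contrast, an ensemble spread over all of $E$ nearly attains $\gamma_0$, and does so on almost every example.

**Lemma 7.** *There is a constant $K'$ such that, for $n\ge\ell^{K'}$, some $f^\circ$ supported on $E$ satisfies (5) with $\gamma=\gamma_0(1+\theta)^{-1/(4k)}$, except with probability at most $\exp(-\sqrt n/(8k^2\Delta^2))$.*

*Proof.* For $w\in E$, let $f^\circ_w$ be the product of the signs of its literals, divided by $|E|$. The members of $E$ and their first and second parents contribute exactly $a^{k+1}(1+\xi)$ to $\Omega(f^\circ)$.

To bound the other nodes, write $|f^\circ|$ as the average of $\mu_1,\dots,\mu_k$, where $\mu_t$ is the uniform distribution on the members of $E$ with their link in block $t$. By (3),

$$\Omega(\mu_t)=\big(a^2+2a(2\Delta)^{-1/q}+(4n\Delta)^{-1/q}\big)\big(a+(2n)^{-1/q}\big)^{k-1}.$$

The nodes already counted supply $(a^2+2a(2\Delta)^{-1/q})a^{k-1}$ of this. When $kn^{-1/q}\le1$, the rest is at most

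$$3a^{k+1}\big((1+n^{-1/q})^k-1\big)\le6kn^{-1/q}a^{k+1}.$$

The triangle inequality now gives

$$\Omega(f^\circ)\le\nu a^{k+1}\big(1+\theta/(32k)+6kn^{-1/q}\big).$$

Next we evaluate the prediction. Summing over the signs of the literals turns conjunctions into products of features. With bars denoting averages within a block,

$$\frac{y\langle f^\circ,\phi(\mathbf x)\rangle}{g_0}=\frac1n\sum_{c'=1}^\Delta\sum_{i=1}^nX_{T,i}X_{T,\sigma_c^{-1}\sigma_{c'}(i)}+\varepsilon_T\Delta\bar X_T\sum_{t\ne T}\bar Z_t .$$

Condition on $T$, $c$, the signs $\varepsilon_t$ and the other blocks. Because $G$ is simple, the right side has mean $1$. Flipping one $X_{T,i}$ changes it by at most $4k\Delta/n$. By the bounded differences inequality (McDiarmid, 1989), it is at least $1-n^{-1/4}$ outside an event of the stated probability.

For $K'$ large enough, the two estimates give (5) with $\gamma_0/(1+\theta/(6k))$ in place of $\gamma$. Finally, since $\theta\le1$,

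$$1+\theta/(6k)\le(1+\theta)^{1/(4k)}.\tag{8}$$

This completes the proof. $\square$

### Amplifying the gap

Take $J$ independent copies of the construction and multiply their labels. The correlation vector becomes $g^{\otimes J}$.

**Lemma 8.** *Every ensemble $f$ of size $R\ge1$ on the $J$ copies satisfies*

$$|\langle f,g^{\otimes J}\rangle|\le\gamma_0^J\,(1+\theta)^{-J+\lambda(R)}\,\Omega(f),\qquad\text{where }\lambda(R)=\frac{\log R}{k\log n}.$$

*Proof.* We use induction on $J$. The case $J=0$ is trivial.

For a conjunction $u$ in the first copy, let $f^u=(f_{u\cup w'})_{w'}$ be the corresponding ensemble on the other copies. Let $R_u$ be its size and put $\omega_u=\Omega(f^u)$. The triangle inequality gives

$$\Omega(\omega)=\sum_va^{|v|}\Big\|\sum_{v'}a^{|v'|}\big(\|f^u_{D(v')}\|_\rho\big)_{u\supseteq v}\Big\|_\rho\le\Omega(f).$$

The set $H=\{u:R_u\ge R/n^k\}$ has at most $n^k$ members. Whenever $R_u\ge1$,

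$$(1+\theta)^{\lambda(R_u)}\le(1+\theta)^{\lambda(R)-1}(1+\theta\mathbf 1_H(u)).$$

The induction hypothesis therefore yields

$$|\langle f,g^{\otimes J}\rangle|\le\gamma_0^{J-1}(1+\theta)^{-J+\lambda(R)}\sum_u|g_u|\,\omega_u\,(1+\theta\mathbf 1_H(u)).$$

Apply Lemma 6 to $\omega$. $\square$

*Proof of Theorem 3.* Choose $n=2^j\Delta$ with $p/(8kJ)<n\le p/(4kJ)$. The $J$ copies use at most $p$ propositions, and $n>p/(8L)$. Put

$$\gamma=\gamma_0^J(1+\theta)^{-J/(4k)},\qquad\tau=(\gamma_0/2)^J\,\theta/(6k).$$

Then $\tau^{-2}\le\ell^{O(J)}(2a)^{2L}=e^{O(L)}$. By Lemma 7 and (3), $(f^\circ)^{\otimes J}$ violates (5) with probability at most $J\exp(-\sqrt n/(8k^2\Delta^2))$. For $K$ large, this is at most $\tau/2$, and $m$ and $C$ meet the conditions of Lemma 4. The resulting training set is separable by rules of length $L$, and $P_L^*\le1/(2\gamma^2)$.

Suppose $\langle f,g^{\otimes J}\rangle\le\gamma'\Omega(f)$ with $\gamma'\ge(\gamma_0/2)^J$. Lemma 4(ii) and (8) give

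$$P(f)/P_L^*\ge(\gamma/\gamma')^2(1+\theta)^{-1/(2k)}.$$

In case (a), $f$ has at most $n^k$ rules. Lemma 6, with $H$ the support of $f$, allows $\gamma'=\gamma_0/(1+\theta)$. The ratio is then at least $1+\theta$.

In case (b), $f$ has at most $n^{(k-1)J}$ rules. Lemma 8 allows $\gamma'=\gamma_0^J(1+\theta)^{-J/k}$, which is also valid for $f=0$. The ratio is then at least $(1+\theta)^{J/k}$.

Since $\theta\ge\ell^{-O(1)}$, both claims follow. $\square$

**Corollary 9.** *Fix $a>1$ and $\rho\in(1,2]$, and let $C=1$.*

*(i) Fix $L\ge2$ and $0<\epsilon<L^{-K}$. Over problems with at most $p$ propositions and at most $p$ examples, the worst-case size needed to reach $(1+\epsilon)P_L^*$ is $\Theta(p^{L-1})$, with constants depending also on $L$ and $\epsilon$.*

*(ii) In the range (1),*

$$\big(\tfrac12-o(1)\big)\log_{2a}m\ \le\ \log_pN(p,m)\ \le\ \tfrac12\log_am+O(1).$$

*Proof.* Part (i) combines Theorems 1 and 3(a). The upper bound in (ii) is Lemma 2.

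For the lower bound, round $m$ down to an even number, fix $\ell$, and take the largest $J$ with $\Lambda\log p\le m$. Then $J=\Theta(\log m)$, so the factor in Theorem 3(b) eventually exceeds $\alpha$. Moreover,

$$L=\frac{(1-o(1))\log m}{2\log(2a)+K(\log\ell)/\ell}=p^{o(1)}.$$

Hence $\log_pN\ge(1-2/\ell-o(1))L$. Since $\ell$ is arbitrary, the claim follows. $\square$

With $\ell=3$, the same argument gives a constant $c>0$ for which even an $m^c$-approximation needs $p^{c\log m}$ rules.

## 5. The Unweighted Regularizer

When $a=1$, Lemma 2 permits much longer rules. We show that this bound is also tight. A long conjunction is cheap if its weight is spread over many nearby critical points, and the next lemma shows that such spreading is necessary. Its entropy step is a form of the inequality of Han (1978).

**Lemma 10.** *Let $\mu$ be a probability distribution on at most $R$ conjunctions of length $l$, and let $1\le J\le l$. Then*

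$$\sum_{|v|=l-J}\|\mu_{D(v)}\|_\rho\ge\Big[(l/J)^{1/\rho}\,(eR^{1/l})^{-1/q}\Big]^J.$$

*Proof.* Draw $W\sim\mu$, list its elements in uniformly random order as $U_1,\dots,U_l$, and put $V=\{U_1,\dots,U_{l-J}\}$. The left side equals $\binom lJ$ times the expected $\rho$-norm of the conditional law of $W$ given $V$.

Let $\mathsf H$ denote entropy. By Jensen's inequality, every distribution $\pi$ has $\|\pi\|_\rho\ge e^{-\mathsf H(\pi)/q}$. A second use of Jensen's inequality bounds the left side below by $\binom lJe^{-\mathsf H(W|V)/q}$.

By exchangeability, $\mathsf H(U_t\mid U_1,\dots,U_{t-1})$ is nonincreasing in $t$. Therefore

$$\mathsf H(W|V)+\log J!=\mathsf H(U_{l-J+1},\dots,U_l\mid U_1,\dots,U_{l-J})\le\frac Jl\log(R\cdot l!).$$

Now use $l!\le l^l$, $J!\ge(J/e)^J$ and $\binom lJ\ge(l/J)^J$. $\square$

**Theorem 11.** *For $a=1$ and fixed $\rho\in(1,2]$, in the range (1),*

$$\log_pN(p,m)=\Theta\big(p^{1-1/\rho}(\log m)^{1/\rho}\big).$$

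*Proof.* The upper bound is Lemma 2. For the lower bound, round $m$ down to an even number and put

$$J=\lfloor(\log m)/20\rfloor,\qquad n=\lfloor(p/4J)^{1/q}\rfloor,\qquad r=\lceil n^{q-1}\rceil .$$

A block has $n$ features with values in $\{0,1\}$, each with $r$ critical points in $(0,1)$, and a uniform sign. If the sign is positive, all its features equal $1$. Otherwise, one uniformly chosen feature equals $0$ and the rest equal $1$. Take $J$ independent blocks and let $y$ be the product of their signs. This uses $2nrJ\le p$ propositions.

*A cheap separator.* In one block, let $\mu$ be the law of the random conjunction that includes each of the $nr$ propositions $x_j\ge c$ independently with probability $1/r$. As an ensemble, $\mu$ predicts $1$ when the sign is positive, and $\delta=(1-1/r)^r\le1/e$ otherwise.

For $z\le1/2$, concavity and the inequality $2^{\rho-1}\le\rho$ give

$$\|(1-z,z)\|_\rho\le1-z+\frac{z^\rho}{\rho(1-z)^{\rho-1}}\le1-z+z^\rho.$$

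By (3) and $r^{\rho-1}\ge n$, we obtain $\Omega(\mu)\le(1+r^{-\rho})^{nr}\le e$. The ensemble $(2\mu-(1+\delta)\mathbf 1_{\{\emptyset\}})/(1-\delta)$ predicts the sign of the block exactly and has $\Omega<11$. Its $J$-th tensor power satisfies (5) on every example, with $\gamma=11^{-J}$.

*Small ensembles.* Within a block, a conjunction $u$ has correlation at most $|u|/(2n)$ with the sign, in absolute value. Indeed, if all its propositions have the form $x_j\ge c$, it accepts the positive pattern and rejects at most $|u|$ of the $n$ negative patterns. Otherwise it rejects the positive pattern and accepts at most one negative pattern.

By the inequality of arithmetic and geometric means, $|g_w|\le(|w|/(2nJ))^J$. Thus rules shorter than $nJ/11$ contribute at most $22^{-J}\Omega(f)$ to $\langle f,g\rangle$.

Now let $f$ have size $R\le n^{nJ/22}$. For $l\ge nJ/11$, the bracket in Lemma 10 is at least $(n/11)^{1/2}(e\sqrt n)^{-1/2}$, which exceeds $22$ for large $n$. Apply the lemma to the normalized absolute weights on each such level $l$. Different levels use different nodes $v$, so

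$$\Omega(f)\ge22^J\sum_{|w|\ge nJ/11}|f_w|.$$

Since $|g_w|\le1$, it follows that $\langle f,g\rangle\le2\cdot22^{-J}\Omega(f)$.

Apply Lemma 4 with $\tau=22^{-J}$. Its conditions hold for large $p$, because $\tau^{-2}\le m^{1/3}$ and $p\le m^{1/2}$. We obtain $P(f)\ge(4^J/9)P^*$, which eventually exceeds $\alpha P^*$. Hence $N>n^{nJ/22}$. Finally, $nJ=\Theta(p^{1/q}(\log m)^{1/\rho})$ and $\log n=\Theta(\log p)$. $\square$

## 6. Conclusions

We determined the worst-case size of approximate solutions of generalized HKL on the conjunction lattice. The exponent is exact under a limit on rule length, and is determined up to a constant factor otherwise. For $a>1$, the leading constant in Corollary 9(ii) remains open.

Any vector of training predictions attainable by an ensemble is attainable with $m$ rules. The large ensembles are therefore required by the regularizer rather than by the data. Lowering $\rho$ does not restore a polynomial bound until $\rho=1$. This is compatible with the compact rule sets observed on benchmarks, since our bounds are worst-case and their constants depend on $\rho$.

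The final active set contains every rule that is returned. Consequently, the active set algorithm, like any method that lists the rules of a constant-factor approximation, needs time superpolynomial in $p$ and $m$. This conclusion uses no complexity assumption. It does not cover methods that represent the ensemble implicitly.
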